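\documentclass{article}

\usepackage{amsfonts,amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]

\newcommand{\qed}{\hfill$\Box$\\}
\newcommand{\proof}{~\\ \noindent {\bf Proof: }}
\newcommand{\tV}{\tilde{V}}
\newcommand{\tU}{\tilde{U}}
\newcommand{\1}{{\bf 1}}
\newcommand{\dd}{\,\text{\rm d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{{\cal A}}
\newcommand{\cM}{{\cal M}}
\newcommand{\Crit}{{\rm Crit}}
\newcommand{\dv}{{\rm div}\,}
\def\Reals{\mathbb{R}}
\def\P{{\sf P}}
\def\E{{\sf E}}

\begin{document}

\title{The exact smoothness threshold for joint annealing\\
of a quantum diffusion network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wong's diffusion network minimizes an objective $V$ over the
$n$-dimensional cube by lowering a temperature $T(t)$. Kesidis added a
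``quantum'' term $\Gamma(t)\tV$ and showed that the ground states are
still found if $\Gamma={\rm o}(T)$ and the cooling constant exceeds twice
the range of $V$. In this note we show that, for $V\in C^{n-1,1}$, it
suffices that the cooling constant exceed Hajek's critical depth and that
the integral of $|\Gamma|$ over unit time windows tend to zero. No rate,
monotonicity or regularity is required of $\Gamma$, and nothing is assumed
about the critical set of $V$. The smoothness class is optimal: for
$n\geq3$ and every $\nu<1$, there is an objective in $C^{n-1,\nu}$ for
which each cooling schedule is defeated by some deterministic
$\Gamma\to0$. For a unique ground state that the auxiliary function
displaces, we also obtain necessary and sufficient conditions on the
quantum schedule.
\end{abstract}

\section{Introduction}

Wong's diffusion network \cite{wong} searches for the global minimizers
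(ground states) of a function $V$ on $[-1,1]^n$ by running a Hopfield
network in noise of slowly decreasing temperature $T(t)$. In the quantum
version of Kesidis \cite{kesidis}, $V$ is replaced by $V-\Gamma(t)\tV$ for
an auxiliary function $\tV$. His main result
\cite[Theorem 4.1]{kesidis} is that
\begin{equation}\label{old}
\P(x_t\in S)\leq K\mu_t(S)^{1/2},
\end{equation}
where $\mu_t$ is the Gibbs distribution of $V$ at temperature $T(t)$. The
hypotheses are $\Gamma={\rm o}(T)$ and $T(t)=T(0)/\log_2(2+t)$ with
$T(0)>2(\max V-\min V)$, and the argument is written for differentiable,
nonincreasing schedules. When $\Gamma={\rm o}(T)$, the auxiliary function
has asymptotically no effect on the Gibbs weights. One would like to know
what stronger or less regular schedules do.

For pure thermal annealing, the critical cooling constant was found by
Hajek \cite{hajek} for chains and by Holley, Kusuoka and Stroock
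\cite{hks} for diffusions on compact manifolds; see \cite{ft} for
$\Reals^n$. Tail bounds are given in \cite{tz} for nondegenerate
objectives, and the Gibbs tail exponent was recently obtained in \cite{wz}
for finitely many wells of possibly degenerate global minima. On finite
state spaces, time-dependent energies are treated in \cite{fg,lowe,dmm,rr}
and irregularly varying rates in \cite{tsitsiklis}. In the continuum,
errors in the drift have been allowed when they decay at a prescribed rate
\cite{gm}, and the Freidlin--Wentzell method \cite{fw,hs} reduces the
dynamics to a finite chain when there are finitely many classes of
critical points.

Here we assume neither a rate nor any finiteness of the critical set. It
turns out that the answer then depends on the smoothness of $V$ relative
to the number $n$ of neurons. If $V\in C^{n-1,1}$, every vanishing quantum
schedule is admissible above the critical depth, even one chosen by
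feedback. For deterministic schedules and logarithmic cooling we get
$\P(x_t\in S)\leq t^{{\rm o}(1)}\mu_t(S)$. At a nondegenerate ground state,
(\ref{old}) holds with any exponent less than $1$ in place of $1/2$, and
with ${\rm O}(\sqrt T)$ in place of ${\rm o}(T)$ (Theorem \ref{main}).
These conditions on the schedules are sharp (Corollary \ref{iff}). If $V$
is only in $C^{n-1,\nu}$ with $\nu<1$, convergence can fail however slowly
one cools (Theorem \ref{fail}).

\section{Specification of the network}

Let $V,\tV\in C^2([-1,1]^n)$, with $\min V=0$ and $M:=\max V$. The network
is
\[
\dd u^i_t=-\partial_i[V-\Gamma(t)\tV](x_t)\dd t
+\sqrt{\frac{2T(t)}{1-(x^i_t)^2}}\dd W^i_t,\qquad x^i_t=\tanh u^i_t,
\]
with any initial law. We have set the sigmoid width of \cite{kesidis} to
$1$, which is a linear change of time. There is no explosion, because
$x_t$ would have a limit at the explosion time and a continuous local
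martingale cannot tend to $\pm\infty$. The temperature $T>0$ is
deterministic and continuous, and $\mu_t\propto e^{-V/T(t)}\dd x$. The
quantum parameter $\Gamma$ is any real progressively measurable process
such that
\[
\int_{t-1}^t|\Gamma(s)|\dd s\leq\delta(t),\qquad t\geq1,
\]
for a finite deterministic function $\delta$. When $\Gamma$ is
deterministic, $\delta(t)$ denotes the integral itself. As usual,
$C^{n-1,\nu}$ means that the derivatives of order $n-1$ are
$\nu$-H\"older. For $n\leq2$ the condition $V\in C^{n-1,1}$ is automatic.
Constants $C$ may change from line to line.

Put $x^i=\cos\theta^i$ with $\theta\in Q:=[0,\pi]^n$, and write
$U(\theta)=V(x)$, $\tU(\theta)=\tV(x)$. By It\^o's rule, after a change of
sign of $W$,
\begin{equation}\label{angle}
\dd\theta_t=[-\nabla U+\Gamma(t)\nabla\tU+T(t)\cot\theta_t]\dd t
+\sqrt{2T(t)}\dd W_t,
\end{equation}
where $\cot$ acts on each coordinate. Thus $\theta$ is the vector of
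colatitudes of the diffusion on $\cM:=(\mathbb{S}^2)^n$ with generator
$T\Delta-\nabla(U-\Gamma\tU)\cdot\nabla$. Both $U$ and $\tU$ are $C^2$ on
$\cM$, and the volume of $\cM$ projects to a multiple of $\dd x$. Since
$U\geq0$, we have $|\nabla U|^2\leq CU$, so $\sqrt U$ is Lipschitz. Let
$\Phi$ be the flow of $-\nabla U$ on $Q$, and let $\Crit:=\{\nabla U=0\}$.

The {\em depth} $D(y)$ is the infimum of $\max_\gamma U-U(y)$ over paths
$\gamma$ from $y$ to $\{U<U(y)\}$. It is infinite at ground states. The
{\em critical depth} is
\[
d^*:=\sup\{D(y):U(y)>0\}\leq M \qquad(\sup\emptyset:=0).
\]
For each $\eta>0$, $D$ takes only finitely many values in $[\eta,\infty]$.
Indeed, if two points of depth at least $\eta$ are closer than
$\eta/\sup|\nabla U|$, the segment between them shows that they have the
same value of $U$, and then the same depth.

We use three known facts. Large deviation principles (LDPs) are at speed
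$1/\eps$.
\begin{itemize}
\item[(F1)] If $\Gamma\equiv0$, $T\equiv\eps\to0$ and the initial points
tend to $y\in Q$, then $\theta$ satisfies an LDP in $C([0,\tau],Q)$ with
good rate function
\[
\cA(\phi)=\tfrac14\int_0^\tau|\dot\phi+\nabla U(\phi)|^2\dd s
\]
on paths starting at $y$. This is the Freidlin--Wentzell theorem on $\cM$
\cite{fw,azencott} contracted to $Q$; the cheapest lift of a path has
constant longitudes.
\item[(F2)] Any sequence of laws on $Q$ has a subsequence satisfying an LDP
\cite[Lemma 4.1.23]{dz}. If the initial point in (F1) is random and
satisfies an LDP with rate $I$, then the path satisfies one with good rate
$I(\phi_0)+\cA(\phi)$ \cite{chaganty}.
\item[(F3)] For a polynomial $p$ and a cube of side $r$ in $\Reals^n$, the
part of the cube where $p\leq0$ has at most $C$ components, and two points
of one component are joined within it by a curve of length at most $Cr$.
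Here $C$ depends only on $n$ and $\deg p$ \cite[Chapter 4]{yc}.
\end{itemize}

\section{Gibbs tails at nearly constant temperature}

In this section $V\in C^{n-1,1}$. Smoothness enters only through the
following lemma. For $g=U$ it is Bates' form of Sard's theorem
\cite{bates}. Statements of this kind for Hamilton--Jacobi subsolutions are
due to Fathi, Figalli and Rifford \cite{ffr}, and the proof below uses
Yomdin's method \cite{yc}.

\begin{lemma}\label{sard}
Suppose that
$|g(y)-g(y')|\leq{\rm length}(\gamma)\max_\gamma|\nabla U|$ for every
rectifiable curve $\gamma$ in $Q$ with endpoints $y,y'$. Then $g(\Crit)$ is
Lebesgue null.
\end{lemma}
\proof
Divide $Q$ into cubes $q$ of side $r$. Let $P_q$ be a best uniform
approximation to $\nabla U$ on $q$ by a polynomial map of degree at most
$n-1$, with error $e(q)$. The set $\{y\in q:|P_q(y)|^2\leq e(q)^2\}$
contains $\Crit\cap q$, and $|\nabla U|\leq2e(q)$ on it. By (F3),
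$g(\Crit)$ has measure at most
\[
C\sum_q r\,e(q)=C\int_Q e_r(y)\dd y,\qquad
e_r:=e(q)/r^{n-1}\mbox{ on }q.
\]
By Taylor's theorem the functions $e_r$ are uniformly bounded, and they
tend to zero as $r\to0$ wherever the derivatives of $U$ of order $n-1$ are
differentiable. This is almost everywhere by Rademacher's theorem, so the
integral tends to zero.
\qed

Now consider a sequence of networks with the same $V$ and $\tV$ and
arbitrary initial laws, and numbers $\eps\to0$ such that
\begin{equation}\label{near}
\sup_s|T(s)/\eps-1|\to0,\qquad\sup_s\delta(s)\to0.
\end{equation}
The index of the sequence is suppressed. Write $p\preceq e^{r/\eps}$ for
$\limsup\eps\ln p\leq r$. Fix $c>d^*$, and call a sequence of times $t$
{\em late} if $\liminf\eps\ln t\geq c$.

Since $\Gamma$ may oscillate, the law of $\theta_t$ need not track any
invariant distribution. We therefore average it over the time scale
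$e^{a/\eps}$, and then lower $a$ from $c$ to $0$. Let $\zeta$ be
independent of the network with density $e^{-|z|}/2$. For $0<a<c$ define
\[
\sigma_a:=t+e^{a/\eps}\zeta,\qquad
R(a):=\sup_{t\ {\rm late}}\ \limsup\eps\ln
\E e^{U(\theta_{\sigma_a})/\eps}\in[0,M].
\]
Here $\theta_s:=\theta_0$ for $s<0$. For late $t$ we have
$\eps\ln\P(\sigma_a<t/2)\to-\infty$, so this event may be ignored. From
the density of $\sigma=\sigma_a$, with $\lambda:=e^{-a/\eps}$,
\begin{equation}\label{shift}
e^{-\lambda\tau}\P(\theta_\sigma\in A)\leq\P(\theta_{\sigma+\tau}\in A)
\leq e^{\lambda\tau}\P(\theta_\sigma\in A).
\end{equation}

Call $g$ an {\em $a$-limit} if, for some late $t$ and along some
subsequence, $\theta_{\sigma_a}$ satisfies an LDP with rate $I=U-g$. By
(F2) and Varadhan's lemma, $R(a)$ is the supremum of $\max g$ over all
$a$-limits. Subsequential rate functions and balance of fluxes are used for
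invariant measures by Puhalskii \cite{puhalskii}.

\begin{lemma}\label{ldp}
Along such a subsequence and for every $\tau>0$, the path
$(\theta_{\sigma+s})_{0\leq s\leq\tau}$ satisfies an LDP with good rate
$J(\phi):=I(\phi_0)+\cA(\phi)$. Moreover,
\begin{equation}\label{stat}
I(y)=\min\{J(\phi):\phi_\tau=y\}.
\end{equation}
In particular, $J(\phi)\geq I(\phi_s)$ for every $s$.
\end{lemma}
\proof
Let $Y$ start from $\theta_\sigma$ at time $\sigma$ and solve
\[
\dd Y=\frac{T(s)}{\eps}[-\nabla U(Y)+\eps\cot Y]\dd s+\sqrt{2T(s)}\dd W.
\]
The noise cancels in $\theta-Y$, and $\cot$ is decreasing. So Gronwall's
lemma bounds $|\theta-Y|$ on $[\sigma,\sigma+\tau]$ by a constant times the
sum of the two suprema in (\ref{near}). The process $Y$ is that of (F1),
run with a clock that tends uniformly to the identity. Since the level sets
of $\cA$ are equicontinuous, the change of clock is exponentially
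negligible, and (F2) gives the LDP. The right side of (\ref{stat}) is then
the rate function of $\theta_{\sigma+\tau}$, which equals $I$ by
(\ref{shift}).
\qed

The next lemma says that the excess over the Gibbs distribution is greatest
in a well too deep to be left on the time scale $e^{a/\eps}$.

\begin{lemma}\label{maxp}
If $g$ is an $a$-limit and $\eta>0$, there is $y\in Q$ with
$g(y)\geq\max g-\eta$ and $D(y)\geq a-\eta$.
\end{lemma}
\proof
The time reversal $\check\phi$ of a path on $[0,\tau]$ satisfies
$\cA(\check\phi)=\cA(\phi)+U(\phi_0)-U(\phi_\tau)$. Hence $I$, which is
finite by (\ref{stat}), satisfies
\begin{equation}\label{rev}
J(\check\phi)=J(\phi)+g(\phi_0)-g(\phi_\tau).
\end{equation}
As $J(\check\phi)\geq I(\phi_0)$, we get
$g(\phi_\tau)-g(\phi_0)\leq\cA(\phi)$. So $g$ is nonincreasing along
$\Phi$. A curve on which $|\nabla U|\leq m$, run at speed $m$, has action
at most $m$ times its length. So $g$ is Lipschitz and Lemma \ref{sard}
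applies. Choose
\[
\ell\in(\max g-\eta,\max g)\setminus g(\Crit),\qquad\Sigma:=\{g=\ell\}.
\]
If $\Sigma$ is empty, then $g>\ell$ everywhere and any ground state will
do. Otherwise let $j:=\min_\Sigma I$. Every path that meets $\Sigma$ has
$J\geq j$. A flow line from $\Sigma$ accumulates on $\Crit$, where
$g\neq\ell$, so it enters $\{g<\ell\}$. By compactness there is $\tau$ such
that $g<\ell$ on $\Phi_s(\Sigma)$ for all $s\geq\tau$.

We claim that a path of duration $s\geq\tau$ with
$g(\phi_0)\leq\ell\leq g(\phi_s)$ has $J(\phi)>j$. Both $\phi$ and
$\check\phi$ meet $\Sigma$. If $J(\phi)=j$, then (\ref{rev}) forces
$g(\phi_0)=g(\phi_s)=\ell$. Thus $I(\phi_0)\geq j$ and $\cA(\phi)=0$, so
$\phi_s=\Phi_s(\phi_0)$. This contradicts the choice of $\tau$ and proves
the claim. These paths form a closed set and $J$ is good. So, with
$A:=\{g>\ell\}$ and some $j'>j$,
\[
\P(\theta_\sigma\notin A,\ \theta_{\sigma+2\tau}\in A)\preceq e^{-j'/\eps}.
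\]

In the other direction, (\ref{stat}) gives a path of duration $\tau$ with
$J=j$ that ends in $\Sigma$. By the claim it starts in $A$. Continued along
the flow for time $\tau$, at no cost, it ends in $\{g<\ell\}$. The LDP
lower bound gives
\[
\P(\theta_\sigma\in A,\ \theta_{\sigma+2\tau}\notin A)
\geq e^{-(j+{\rm o}(1))/\eps}.
\]
The second probability minus the first is
$\P(\theta_\sigma\in A)-\P(\theta_{\sigma+2\tau}\in A)$, which by
(\ref{shift}) is at most $2\tau\lambda\P(\theta_\sigma\in A)$. Therefore
$j\geq a+\min_{\{g\geq\ell\}}I$.

Let $y$ minimize $U$ on $\{g\geq\ell\}$. On $\Sigma$,
\[
U=I+\ell\geq j+\ell\geq a+U(y)-\max g+\ell\geq U(y)+a-\eta.
\]
Every path from $y$ to $\{U<U(y)\}$ meets $\Sigma$, so $D(y)\geq a-\eta$.
\qed

\begin{theorem}\label{core}
Under (\ref{near}), for every late $t$ and every $v$,
\[
\P\Big(\max_{t-1\leq s\leq t}U(\theta_s)\geq v\Big)\preceq e^{-v/\eps}.
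\]
\end{theorem}
\proof
Let $0<b<c$ and $L:=e^{b/\eps}$. For a $b$-limit, a path that reaches
$\{U\geq v\}$ has $J\geq v-R(b)$. By Lemma \ref{ldp} and (F2), the
probability of reaching this set during $[\sigma_b,\sigma_b+1]$ is thus
$\preceq e^{(R(b)-v)/\eps}$. That random interval covers any given time in
$[t-L,t]$ with probability at least $1/(CL)$. Hence
\begin{equation}\label{hit}
\P\Big(\max_{t-L\leq s\leq t}U(\theta_s)\geq v\Big)
\preceq e^{(R(b)+b-v)/\eps}.
\end{equation}
It suffices to show that $R\equiv0$ and let $b\downarrow0$. We prove three
facts, for $0<a<b<c$.

(i) {\em If $a>d^*$, then $R(a)=0$.} For small $\eta$, the point $y$ of
Lemma \ref{maxp} is a ground state, where $g=-I\leq0$.

(ii) {\em $R(a)\leq R(b)+b-a$.} The density of $\sigma_a$ is at most
$e^{(b-a)/\eps}$ times that of $\sigma_b$.

(iii) {\em If $D$ takes no value in $[a,b]$, then $R(a)\leq R(b)$.} Let $g$
be an $a$-limit. The values of $D$ do not accumulate at $a$, so for small
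$\eta$ the point $y$ of Lemma \ref{maxp} has $D(y)>b$. Let $B$ be the
component of $\{U<U(y)+b\}$ containing $y$. Then $U\geq U(y)$ on $B$.

If $\theta_t\in B$, then during $[t-L,t]$ the network either reaches the
level $U(y)+b$ or stays in $B$. The first event is bounded by (\ref{hit}).
The second has probability at most $C\P(U(\theta_{\sigma_b})\geq U(y))$, to
which Markov's inequality applies. Together these give
\[
\P(\theta_t\in B)\preceq e^{(R(b)-U(y))/\eps}.
\]
This holds for every late sequence, hence uniformly over times exceeding
$t/2$, hence at time $\sigma_a$. Since $B$ is open in $Q$, the LDP lower
bound gives $g(y)\leq R(b)$. So $\max g\leq R(b)+\eta$, which proves (iii).

Given $a$, take $b\in(\max(a,d^*),c)$. Only finitely many values of $D$ lie
in $[a,b]$. Cover them by intervals of arbitrarily small total length. Use
(ii) on these intervals, (iii) on the remaining ones, and (i) at $b$. This
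gives $R(a)=0$.
\qed

\section{Global optimization under general quantum schedules}

In this section we assume that the thermal schedule varies slowly:
\[
T(t)\to0,\qquad\sup_{t\leq s\leq2t}|T(s)/T(t)-1|\to0 .
\]
This covers every $T(t)\sim c/\ln t$. The schedule of \cite{kesidis} has
$c=T(0)\ln2>M\geq d^*$. Let $m_t$ be the density of $x_t$, regarded as a
function on $Q$. To pass from tails to densities we use Nash's method
\cite{nash} with an exponential weight, as in \cite{davies}.

\begin{lemma}\label{smooth}
Let $\Gamma$ be deterministic and $\delta$ bounded. For $t\geq1$,
$0<h\leq1$, $r:=\sqrt{hT(t)}$ and almost every $y$,
\[
m_t(y)\leq\frac{C}{\prod_i r(r+\sin y'_i)}\,
\E\exp\Big(-\frac{|\theta_{t-h}-y'|}{Cr}\Big),
\]
where $y'\in Q$ satisfies
$|y'-y|\leq C(h|\nabla U(y)|+\delta(t)|\nabla\tU(y)|)$. In particular
$m_t\leq CT(t)^{-n}$. The constants do not depend on the law of
$\theta_{t-h}$.
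\end{lemma}
\proof
Lift $\theta_{t-h}$ to a point $z_{t-h}\in\cM\subset\Reals^{3n}$ with
independent uniform longitudes. Then
$\partial_sm=T(s)\Delta m-\dv(bm)$ on $\cM$, where
$b_s=-\nabla(U-\Gamma(s)\tU)$. Our constants depend on $U$ and $\tU$ only
through their $C^2$ norms, so by approximation we may take all data smooth.
The divergence and the Lipschitz constant of $b_s$ are at most
$L(s):=C(1+|\Gamma(s)|)$.

Let $\bar z_s$ solve $\dot{\bar z}=b_s(\bar z)$ with $\bar z_t$ above $y$,
and let $y'$ be the colatitudes of $\bar z_{t-h}$. Gronwall's lemma gives
the bound on $|y'-y|$. Put
\[
\psi_s(z):=e^{\int_{t-h}^sL}\sqrt{1+|z-\bar z_s|^2/r^2},\qquad
f:=me^{-\psi}.
\]
Then $(\partial_s+b\cdot\nabla)\psi\geq0$, $|\nabla\psi|\leq C/r$ and
$|\Delta\psi|\leq C/r^2$. Also
$\partial_sf=T\Delta f+B\cdot\nabla f+qf$, where
\[
B=2T\nabla\psi-b,\qquad
q=T(\Delta\psi+|\nabla\psi|^2)-\dv b-(\partial_s+b\cdot\nabla)\psi.
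\]
Thus $q_++|\dv B|\leq\omega(s):=C(1/h+L(s))$, whose integral over $[t-h,t]$
is bounded. Integration by parts gives
\[
\partial_s\|f\|_1\leq\omega\|f\|_1,\qquad
\partial_s\|f\|_2^2\leq-2T\|\nabla f\|_2^2+2\omega\|f\|_2^2 .
\]
Nash's inequality on $\cM$ reads
$\|f\|_2^{2+2/n}\leq C(\|\nabla f\|_2^2+\|f\|_2^2)\|f\|_1^{2/n}$. It
follows that the evolution over half of the interval maps $L^1$ to $L^2$
with norm at most $Cr^{-n}$. The adjoint equation has the same form, so the
other half maps $L^2$ to $L^\infty$ with the same bound. Evaluating at
$\bar z_t$,
\[
m_t(y)\leq Cr^{-2n}\E\exp(-|z_{t-h}-\bar z_{t-h}|/r).
\]
If $\varphi_i\in[-\pi,\pi]$ are the differences of longitudes, then
$C|z_{t-h}-\bar z_{t-h}|\geq|\theta_{t-h}-y'|+\sum_i|\varphi_i|\sin y_i'$.
Averaging over $\varphi_i$ contributes a factor at most
$Cr/(r+\sin y_i')$.
\qed

Call the ground states {\em regular} if the Hessian of $U$ is positive
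definite at each of them, and all have the same number $k$ of saturated
coordinates $x^i=\pm1$. Nondegenerate interior minima of $V$ are the case
$k=0$. No condition is placed on other critical points. Our main result
follows.

\begin{theorem}\label{main}
Suppose that $V\in C^{n-1,1}$, $\liminf T(t)\ln t>d^*$ and $\delta(t)\to0$.
\begin{itemize}
\item[(a)] For every $v>0$,
$\P(V(x_t)\geq v)\leq e^{-(v-{\rm o}(1))/T(t)}$. In particular, $x_t$
converges in probability to the set of ground states.
\item[(b)] If $\Gamma$ is deterministic, then uniformly over Borel sets $S$,
\[
\P(x_t\in S)\leq e^{{\rm o}(1/T(t))}\mu_t(S).
\]
\item[(c)] Let $\Gamma$ be deterministic and the ground states regular.
Suppose that $\delta={\rm O}(\sqrt T)$, or else that $\nabla\tU=0$ at every
ground state. Then for every $\alpha\in(0,1)$ there is $K<\infty$ such that
\begin{equation}\label{new}
\P(x_t\in S)\leq K\mu_t(S)^\alpha\qquad\mbox{for all $S$ and all }t\geq1.
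\end{equation}
\end{itemize}
\end{theorem}
\proof
Write $T=T(t)$.

(a) Given times $t\to\infty$, start the network at $t/2$, and after time
$t$ hold the temperature fixed and set $\Gamma=0$. Then (\ref{near}) holds
with $\eps=T$, and the elapsed time $t/2$ is late for some $c>d^*$. So
Theorem \ref{core} applies. Summing over a fine finite grid of levels $v$,
we also get
\begin{equation}\label{mom}
\E e^{U(\theta_t)/T}=e^{{\rm o}(1/T)} .
\end{equation}

(b) Take $h=T^3$ in Lemma \ref{smooth}, so that $r=T^2$ and $y'-y\to0$
uniformly. Since $U$ is Lipschitz, the exponent in that lemma is at most
$(U(\theta_{t-h})-U(y'))/T$ for large $t$. By (\ref{mom}),
$m_t(y)\leq e^{-(U(y)-{\rm o}(1))/T}$ uniformly in $y$. The density of
$\mu_t$ is at least $2^{-n}e^{-U/T}$, which gives (b).

(c) By the last bound of Lemma \ref{smooth}, we need only consider large
$t$. We first show that, for each $\beta\in(1/2,1)$,
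\begin{equation}\label{mom2}
N(t):=\E e^{\beta U(\theta_t)/T(t)}\quad\mbox{is bounded.}
\end{equation}
By regularity, $|\nabla U|^2\geq c_0U$ on $\{U\leq u_0\}$ for some
$c_0,u_0>0$. Choose $0<\kappa<1-\beta$ so small that
$c_0\xi(1-\xi)\geq2\kappa$ whenever $|\xi-\beta|\leq\kappa$. For large $t$
there are deterministic $p,q\geq0$ on $[t-1,t]$ with
\[
|\Gamma(s)\nabla U\cdot\nabla\tU|\leq p(s)U+q(s)T,\qquad
\int p\leq\kappa/2,\qquad\int q\leq C.
\]
If $\delta={\rm O}(\sqrt T)$, this follows from
$|\nabla U|\leq C\sqrt U\leq C(\eta U+T/\eta)/\sqrt T$ with $\eta$ small.
In the other case it follows from $|\nabla U||\nabla\tU|\leq CU$ and
$\delta\to0$.

Let $\xi(s):=\beta-\int_s^t(\kappa-p)$ and $F_s:=e^{\xi(s)U(\theta_s)/T}$.
The It\^o drift of $F$ is $F/T$ times
\[
\dot\xi U-\xi\Big(1-\xi\frac{T(s)}{T}\Big)|\nabla U|^2
+\xi\Gamma\nabla U\cdot\nabla\tU+\xi T(s)\Delta U
\ \leq\ \kappa M\1_{\{U>u_0\}}+(q+C)T .
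\]
By (\ref{mom}),
$T^{-1}\E[F_s;U>u_0]\leq e^{-((1-\beta-\kappa)u_0-{\rm o}(1))/T}\to0$.
Since $\xi(t-1)\leq\beta-\kappa/2$, Gronwall's lemma and Jensen's
inequality give $N(t)\leq C(1+N(t-1)^{1-\kappa/4})$. As $N$ is locally
bounded, (\ref{mom2}) follows.

Now fix $y$ and let $\rho:=1+\sqrt{U(y)/T}$. Apply Lemma \ref{smooth} with
a rational $h$ such that $\eta/2\leq\rho\sqrt h\leq\eta$, where $\eta$ is a
small constant. Under either hypothesis,
$|y'-y|\leq C\sqrt T+{\rm o}(1)\sqrt{U(y)}$. As $\sqrt U$ is Lipschitz,
\[
\sqrt{U(y')}\leq C\rho\sqrt T,\qquad U(y')\geq\beta U(y)-CT .
\]
It also follows that, for every $\theta$,
\[
U(y')-U(\theta)\leq C\sqrt{U(y')}\,|\theta-y'|\leq C\eta T|\theta-y'|/r .
\]
So for small $\eta$ the exponent in Lemma \ref{smooth} is at most
$\beta(U(\theta_{t-h})-U(y'))/T$. By (\ref{mom2}) for a slightly larger
$\beta$, the expectation there is at most $Ce^{-\beta^2U(y)/T}$.

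The point $y'$ is within $C\rho\sqrt T$ of a ground state. For each of the
$n-k$ unsaturated coordinates of that state,
\[
1/C\leq\sin y_i'+C\rho\sqrt T\leq C\rho^2(r+\sin y_i').
\]
Hence $\prod_ir(r+\sin y'_i)\geq r^{n+k}\rho^{-2n}/C$, and
\[
m_t(y)\leq CT^{-(n+k)/2}e^{-\beta^3U(y)/T}.
\]
By Laplace's method, the partition function of $\mu_t$ is of exact order
$T^{(n+k)/2}$. So $m_t/\mu_t\leq Ce^{(1-\beta^3)U/T}$, and this is bounded
in $L^{1/(1-\alpha)}(\mu_t)$ once $\beta^3>\alpha$. H\"older's inequality
gives (\ref{new}).
\qed

We next show that the conditions on the schedules cannot be relaxed.

\begin{theorem}\label{nec}
Let $V\in C^{n-1,1}$ and let $\Gamma$ be deterministic.
\begin{itemize}
\item[(a)] If $\delta\to0$ and $\limsup T(t)\ln t<d^*$, then $V(x_t)$ does
not tend to $0$ in probability.
\item[(b)] Let $\Gamma\geq0$, and suppose that there is a unique ground
state $\theta^*$, with $\nabla\tU(\theta^*)\neq0$. If $V(x_t)\to0$ in
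probability, then $\delta\to0$. If $\theta^*$ is regular and (\ref{new})
holds for some $\alpha>0$, then $\delta={\rm O}(\sqrt T)$.
\end{itemize}
\end{theorem}
\proof
(a) Choose $y$ with $U(y)>0$ and numbers $\limsup T\ln t<c<b<D(y)$. Let $B$
be the component of $\{U<U(y)+b\}$ containing $y$, so that $U\geq U(y)$ on
$B$. The compact set $U(\Crit)$ is null by Lemma \ref{sard}. So there are
$\ell>U(y)$ and $\eta>0$ such that $\ell+2\eta+c<U(y)+b$ and
$[\ell,\ell+2\eta]$ contains no critical value. In a fixed time $\tau$, the
flow carries $B\cap\{U\leq\ell+2\eta\}$ into $B_0:=B\cap\{U<\ell\}$.

Start the network anywhere in $B_0$ at a large time $t$. By (F1) and the
coupling in Lemma \ref{ldp}, it follows the flow as closely as we wish
during $[t,t+1]$ and $[2t-\tau,2t]$, except with probability exponentially
small in $1/T(t)$. In particular, outside such an event,
$\theta_{t+1}\in B\cap\{U\leq\ell+\eta\}$. On this set its law is at most
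$e^{(\ell+\eta+{\rm o}(1))/T}\mu_{t+1}$, by Lemma \ref{smooth}.

A network with law $\mu_{t+1}$ at time $t+1$ can be preceded by an
arbitrarily long stationary run. So Theorem \ref{core} applies to it
uniformly on $[t+1,2t]$. Now use the Markov property, a union bound over
unit windows, and $t\leq e^{c/T}$. Outside the exceptional event above, our
network reaches the level $U(y)+b$ during $[t+1,2t]$, or has
$U(\theta_{2t-\tau})\geq\ell+2\eta$, with probability at most
$e^{-(\eta-{\rm o}(1))/T}$.

Hence, for some $\kappa>0$, the probability that $\theta_{2t}\notin B_0$ is
at most $e^{-\kappa/T(t)}\leq t^{-\kappa/c}$. This is summable over the
times $2^jt$. Also $\P(\theta_t\in B_0)>0$ for any initial law, because the
noise in (\ref{angle}) is additive and nondegenerate. So with positive
probability $U(\theta_{2^jt})\geq U(y)$ for all $j$.

(b) Let $e(t)\geq\sqrt{T(t)}$ tend to zero and be such that the variables
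$|\theta_s-\theta^*|/e(t)$, $s\in[t-1,t]$, are tight as $t\to\infty$. Such
a function exists under the first hypothesis, and $e=\sqrt T$ works under
the second. We show that $\delta={\rm O}(e)$.

If not, then by subdividing and shortening windows we find intervals
$[s,s']\subset[t-1,t]$, with $t\to\infty$ and $s'-s\to0$, such that
$\eta:=\int_s^{s'}\Gamma$ satisfies $\eta\to0$ and $\eta/e\to\infty$, where
$e=e(t)$. The process $\sqrt{U(\theta)+e^2}$ has It\^o drift at most
$C(\Gamma+e)$ and martingale part ${\rm O}_P(e)$. So
$\sqrt{U(\theta)}={\rm O}_P(\eta)$ uniformly on $[s,s']$. Thus on this
interval $\theta\to\theta^*$ and $|\nabla U|={\rm O}_P(\eta)$. It\^o's rule
now gives
\[
\tU(\theta_{s'})-\tU(\theta_s)=\eta|\nabla\tU(\theta^*)|^2+{\rm o}_P(\eta).
\]
By tightness the left side is ${\rm O}_P(e)={\rm o}_P(\eta)$, a
contradiction.
\qed

Combining the two theorems:

\begin{corollary}\label{iff}
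Let $V\in C^{n-1,1}$ have a unique ground state, at which $\nabla\tU\neq0$.
Let $T(t)\sim c/\ln t$ with $c\neq d^*$, and let $\Gamma\geq0$ be
deterministic and locally integrable. Then $x_t$ converges in probability
to the ground state if and only if
\[
c>d^*\quad\mbox{and}\quad\int_{t-1}^t\Gamma(s)\dd s\to0 .
\]
If the ground state is regular, then (\ref{old}) holds for some $K$ and all
$t\geq1$ if and only if $c>d^*$ and this integral is
${\rm O}(\sqrt{T(t)})$.
\end{corollary}

In particular, in this setting no quantum schedule lowers the critical
cooling constant.

\section{Failure below the smoothness threshold}

The following construction is modeled on Whitney's function that is not
constant on a connected critical set \cite{whitney}; see also \cite{hurley}
on chain recurrence in gradient flows. The additional task here is to climb
out of a strict global minimum using only a small, nonnegative, open-loop
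scalar control.

\begin{theorem}\label{fail}
Let $n\geq3$ and $0<\nu<1$. There are $V\in C^{n-1,\nu}$, with a unique and
interior ground state, and $\tV\in C^\infty$ with the following property.
For every thermal schedule $T(t)\to0$ and every initial law, there is a
smooth deterministic $\Gamma\geq0$ with $\Gamma(t)\to0$ such that $V(x_t)$
does not tend to $0$ in probability.
\end{theorem}
\proof
Consider the control system $\dot y=-\nabla F(y)+\Gamma e_1$ in $\Reals^n$.
Write $p\leadsto p'$ if, for every $\eta>0$, a piecewise constant control
with values in $[0,\eta]$ steers $p$ to $p'$ in finite time. Let
$F_0(y):=y_1-y_2$ and $v:=-\nabla F_0=e_2-e_1$.

We shall use one device repeatedly. Suppose that a function is prescribed
near two short segments parallel to $v$, near each as a smooth function of
$F_0$ with positive derivative, and that it is higher on the first segment.
Join the lower end of the first to the upper end of the second by a smooth
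embedded arc that continues both. Extend the values smoothly along the arc
with negative derivative, and then to a thin tube by making them constant
on normal discs. This agrees with the prescribed function near the
segments, and the arc is a trajectory with $\Gamma=0$. Call it a
{\em chute}. Since $n\geq3$, the chutes below can be chosen to avoid each
other and, except at their ends, the other sets on which the function is
prescribed.

{\em Step 1: a staircase.} Put $q:=2e_1+e_2$ and
\[
B:=\Big\{\sigma q+\tau v+\sum_{j\geq3}y_je_j:
-\tfrac1{10}\leq\sigma\leq\tfrac{11}{10},\ |\tau|\leq\tfrac1{10},\
|y_j|\leq\tfrac1{10}\Big\}.
\]
The entry of this box is $p^-:=-v/10$ and its exit is $p^+:=q+v/10$, so
$F_0(p^+)-F_0(p^-)=3/5$. For $F_0$, the successive controls $0,3,0$
traverse the polygon $\Pi$ with vertices $p^-,0,q,p^+$.

Fix $s\in(n-1+\nu,n)$. For small $\rho$, the set ${\rm int}\,B\setminus\Pi$
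contains $N\geq\rho^{-n}/C$ disjoint boxes $B_i=\Psi_i(B)$, where
$\Psi_i(y)=z_i+\rho y$. Put $a:=\rho^s$, and fix $\rho$ so small that
$(N-1)a>2$. Prescribe $F_1=F_0$ near $\Pi$ and near the complement of
${\rm int}\,B$. Near $B_i$ prescribe $F_1=c_i+aF_0\circ\Psi_i^{-1}$, with
$c_i$ chosen so that the value at the entry is $(i-2)a/2$.

The entry of $B_1$ is then lower than the point $0$. The exit of $B_i$ is
higher than the entry of $B_{i+1}$, and the exit of $B_N$ is higher than
$F_0(q)=1$. Add chutes from $0$ to $B_1$, from each $B_i$ to $B_{i+1}$, and
from $B_N$ to $q$, all inside $B$. Extend $F_1$ smoothly to $\Reals^n$ by a
partition of unity, and define
\[
F:=F_0+\sum_{j\geq0}a^j\sum_{i_1,\dots,i_j}
(F_1-F_0)\circ(\Psi_{i_1}\cdots\Psi_{i_j})^{-1}.
\]
The terms with a given $j$ have disjoint supports. By interpolation between
orders $n-1$ and $n$, their contribution has $C^{n-1,\nu}$ norm at most
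$C(a\rho^{-(n-1+\nu)})^j$. This is summable, so $F\in C^{n-1,\nu}$.

We have $F=F_1$ off the boxes $B_i$, and $F=c_i+aF\circ\Psi_i^{-1}$ on
$B_i$. Suppose that controls at most $\eta$ steer $p^-$ to $p^+$ within
$B$. By scaling, controls at most $\eta a/\rho$ steer the entry of each
$B_i$ to its exit. By way of the chutes, they also steer $p^-$ to $p^+$.
The polygon $\Pi$ starts this induction with $\eta=3$, and $a<\rho$. So
$p^-\leadsto p^+$ within $B$, although $F(p^+)=F(p^-)+3/5$. Call $(B,F)$,
or any copy obtained by translating and positively scaling its domain and
values, a {\em staircase}.

{\em Step 2: the objective.} Let
${\cal K}:=\{y\neq0:|y-y_1e_1|\leq y_1/10\}$, and prescribe $H=F_0^{2n}$
near this cone. The chords $\ell_k:={\cal K}\cap(2^{-k}e_1+\Reals v)$ are
trajectories with $\Gamma=0$. In $\{1/2<|y|<1\}\setminus{\cal K}$ place
finitely many disjoint staircases. As in Step 1, arrange their values so
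that chutes lead from the lower end of $\ell_1$, through all of them, to
the upper end of $\ell_0$. All values can be kept positive by using many
staircases of small height.

Take the chutes in general position modulo the dilation $y\mapsto2y$, and
copy the construction to all scales by the rule $H(2y)=4^nH(y)$. A
partition of unity invariant under this dilation extends $H$ to a positive
function on $\Reals^n\setminus\{0\}$ obeying the same rule. With $H(0):=0$,
the function $H$ is locally $C^{n-1,\nu}$ on $\Reals^n$.

Under a constant control $\eta>0$, the trajectory from $0$ is
$y(t)=\eta te_1+{\rm O}(t^{2n})$. For a while it stays in ${\cal K}$, hence
in the $(e_1,e_2)$-plane, with $y_1+y_2=\eta t$. It therefore meets
$\ell_k$ for all large $k$. From there it can climb to $\ell_{k-1}$,
$\ell_{k-2}$, and so on, with controls at most $\eta$. Thus for a fixed
large $k_0$ we have $0\leadsto y^*:=2^{-k_0}e_1$ within the ball of radius
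$1/2$.

Let $\theta^*$ be the center of $Q$. On the unit ball about $\theta^*$ put
$U(\theta)=H(\theta-\theta^*)$ and $\tU(\theta)=\theta^1$. Cut both off to
constants near $\partial Q$, keeping $U>0$ away from $\theta^*$. This
defines $V$ and $\tV$ of the required smoothness.

{\em Step 3: the schedule.} By approximation in $L^1$, for each $j$ there
is a smooth pulse with values in $[0,1/j]$ and compact support in some
$(0,\tau_j)$ that steers $\theta^*$ into $\{U>H(y^*)/2\}$. Suppose that
pulses $1,\dots,j-1$ have been placed, with $\Gamma=0$ elsewhere. If
convergence fails for this schedule, we are done. Otherwise
$\theta_t\to\theta^*$ in probability. Since $T(t)\to0$, Gronwall's lemma
applied to (\ref{angle}) shows that starting pulse $j$ at a sufficiently
large time $t_j$ gives
\[
\P\big(U(\theta_{t_j+\tau_j})>H(y^*)/2\big)\geq1/2.
\]
Later pulses do not affect this probability. If the procedure never stops,
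the schedule containing all the pulses has the required property.
\qed

\section{Discussion: Particular objectives and schedules}

\subsection{Hopfield energies}

Suppose that $V$ is affine in each coordinate, as for a Hopfield network
without self-connections, and has finitely many ground states. These are
vertices of the cube at which no partial derivative of $V$ vanishes, since
otherwise a whole segment would be minimizing. So they are regular, with
$k=n$. Also $\nabla\tU=0$ at every vertex of $Q$, whatever $\tV$ is. By
Theorem \ref{main}(c), above the critical depth (\ref{new}) holds for every
$\alpha<1$, every auxiliary function, and every deterministic schedule with
$\delta\to0$ at any rate. This includes the $C^2$ homotopy, contracting and
kinetic auxiliary functions proposed in \cite{kesidis}.

\subsection{Monotone schedules}

For the small monotone schedules of \cite{kesidis}, neither extra
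smoothness nor regular ground states are needed. We include this so that
the setting of that paper is fully covered; the argument is the classical
spectral one of \cite{hks}.

\begin{lemma}
Let $V\in C^2$ and $T(t)=c/\ln(2+t)$ with $c>M$. Let $\Gamma\geq0$ be
deterministic, differentiable and nonincreasing, with $\Gamma={\rm O}(T)$.
Then (\ref{new}) holds with $\alpha=1$.
\end{lemma}
\proof
By Lemma \ref{smooth} we may take $t$ large. The distribution
$\pi_s\propto e^{-(V-\Gamma(s)\tV)/T(s)}$ is within constant factors of
$\mu_s$. By monotonicity, $\omega(s):=\sup|\partial_s\ln\pi_s|$ has bounded
integral over $[t/2,t]$. Comparison with the uniform distribution on $\cM$
shows that the spectral gap at time $s$ is at least $s^{\eta-1}$, for some
$\eta>0$.

Let $a(s)$ and $w(s)$ be the mean and variance under $\pi_s$ of the
function $x\mapsto\P(x_t\in S\mid x_s=x)$. The backward equation gives
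$|\dot a|\leq\omega a$ and $\dot w\geq(2s^{\eta-1}-\omega)w$. By Lemma
\ref{smooth}, $w(t-1)^{1/2}\leq t^C\mu_t(S)$ and
$m_{t/2}/\pi_{t/2}\leq t^C$. Hence
\[
\P(x_t\in S)\leq a(t/2)+t^Cw(t/2)^{1/2}
\leq\big(C+t^Ce^{-t^\eta/C}\big)\mu_t(S).
\]
\qed

So the objective of Theorem \ref{fail} is annealed successfully when
$\Gamma\equiv0$ and $c>M$, and its failure is caused by the vanishing
quantum term. Two cases are not settled here: the critical constant
$c=d^*$, and whether (\ref{new}) holds with a constant $K$ for oscillating
$\Gamma={\rm o}(T)$ outside the hypotheses of Theorem \ref{main}(c).

\begin{thebibliography}{99}

\bibitem{azencott} R. Azencott. Grandes d\'eviations et applications.
In {\em Lecture Notes in Math.} 774, Springer, 1980.

\bibitem{bates} S. M. Bates. Toward a precise smoothness hypothesis in
Sard's theorem. {\em Proc. Amer. Math. Soc.} 117, 1993.

\bibitem{chaganty} N. R. Chaganty. Large deviations for joint distributions
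and statistical applications. {\em Sankhy\=a A} 59, 1997.

\bibitem{davies} E. B. Davies. Explicit constants for Gaussian upper bounds
on heat kernels. {\em Amer. J. Math.} 109, 1987.

\bibitem{dmm} P. Del Moral and L. Miclo. On the convergence and
applications of generalized simulated annealing. {\em SIAM J. Control
Optim.} 37, 1999.

\bibitem{dz} A. Dembo and O. Zeitouni. {\em Large Deviations Techniques and
Applications}, 2nd ed. Springer, 1998.

\bibitem{ffr} A. Fathi, A. Figalli and L. Rifford. On the Hausdorff
dimension of the Mather quotient. {\em Comm. Pure Appl. Math.} 62, 2009.

\bibitem{ft} N. Fournier and C. Tardif. On the simulated annealing in
$\Reals^d$. {\em J. Funct. Anal.} 281, 2021.

\bibitem{fw} M. I. Freidlin and A. D. Wentzell. {\em Random Perturbations
of Dynamical Systems}, 3rd ed. Springer, 2012.

\bibitem{fg} A. Frigerio and G. Grillo. Simulated annealing with
time-dependent energy function. {\em Math. Z.} 213, 1993.

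\bibitem{gm} S. B. Gelfand and S. K. Mitter. Recursive stochastic
algorithms for global optimization in $\Reals^d$. {\em SIAM J. Control
Optim.} 29, 1991.

\bibitem{hajek} B. Hajek. Cooling schedules for optimal annealing.
{\em Math. Oper. Res.} 13, 1988.

\bibitem{hks} R. Holley, S. Kusuoka and D. Stroock. Asymptotics of the
spectral gap with applications to the theory of simulated annealing.
{\em J. Funct. Anal.} 83, 1989.

\bibitem{hurley} M. Hurley. Chain recurrence, semiflows, and gradients.
{\em J. Dynam. Differential Equations} 7, 1995.

\bibitem{hs} C.-R. Hwang and S.-J. Sheu. Large-time behavior of perturbed
diffusion Markov processes with applications to the second eigenvalue
problem for Fokker--Planck operators and simulated annealing. {\em Acta
Appl. Math.} 19, 1990.

\bibitem{kesidis} G. Kesidis. A quantum diffusion network.
arXiv:0908.1597, 2009.

\bibitem{lowe} M. L\"owe. Simulated annealing with time-dependent energy
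function via Sobolev inequalities. {\em Stochastic Process. Appl.} 63,
1996.

\bibitem{nash} J. Nash. Continuity of solutions of parabolic and elliptic
equations. {\em Amer. J. Math.} 80, 1958.

\bibitem{puhalskii} A. A. Puhalskii. Large deviation limits of invariant
measures. arXiv:2006.16456, 2020.

\bibitem{rr} M. C. Robini and P.-J. Reissman. On simulated annealing with
temperature-dependent energy and temperature-dependent communication.
{\em Statist. Probab. Lett.} 81, 2011.

\bibitem{tz} W. Tang and X. Y. Zhou. Simulated annealing from continuum to
discretization: a convergence analysis via the Eyring--Kramers law.
arXiv:2102.02339, 2021.

\bibitem{tsitsiklis} J. N. Tsitsiklis. Markov chains with rare transitions
and simulated annealing. {\em Math. Oper. Res.} 14, 1989.

\bibitem{wz} Y. Wang and L. Zhu. Non-convex optimization in singular loss
landscapes: selection of minimizers and simulated annealing.
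arXiv:2612.04186, 2026.

\bibitem{whitney} H. Whitney. A function not constant on a connected set of
critical points. {\em Duke Math. J.} 1, 1935.

\bibitem{wong} E. Wong. Stochastic neural networks. {\em Algorithmica} 6,
1991.

\bibitem{yc} Y. Yomdin and G. Comte. {\em Tame Geometry with Application in
Smooth Analysis}. Lecture Notes in Math. 1834, Springer, 2004.

\end{thebibliography}

\end{document}
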